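# Variance-reduction for Weak Minty Variational Inequalities in Arbitrary Norms: The Sharp Threshold is 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-sum variational inequalities (VIs) with an $L$-Lipschitz operator and a weak Minty solution with parameter $\rho$, both measured in an arbitrary norm. Euclidean methods handle every $\rho L<1$, while the known range for Bregman methods can vanish as the dimension grows. We show that the best constant valid in all norms is exactly $1/4$. For $\rho L<1/4$, we give a variance-reduced method whose complexity is linear in the Bregman distance to the solution and which needs no smoothness of the distance-generating function. For every $\rho L>1/4$, we construct problems in $\ell_1^d$ on which any randomized algorithm needs $d^{\Omega(1)}$ queries to reach constant accuracy. Across the threshold, the complexity therefore jumps from linear to exponential in the Bregman radius, which is of order $\log d$.

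## 1 Introduction

We work in a finite-dimensional space $\mathcal X$ with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Given a closed convex set $X\subseteq\mathcal X$, a closed convex function $h$, and operators $F_i:X\to\mathcal X^*$, the VI problem asks for a point $x$ with

$$0\in F(x)+\partial H(x),\qquad F=\frac1n\sum_{i=1}^nF_i,\qquad H=h+\mathbb I_X,\tag{1}$$

where $H$ is proper. We call $x$ an *$\epsilon$-solution* if
$$\mathrm{res}(x):=\inf\{\|v\|_*:v\in F(x)+\partial H(x)\}\le\epsilon .$$
The operator $F$ is $L$-Lipschitz and need not be monotone. In place of monotonicity, the *weak Minty condition* [7] requires a point $x^*\in X$ such that

$$\langle v,x-x^*\rangle\ge-\rho\|v\|_*^2\qquad\text{for all }x\in X,\ v\in F(x)+\partial H(x).\tag{2}$$

The scale-free product $\rho L$ measures how much non-monotonicity is allowed.

Alizadeh, Yazdandoost Hamedani and Jalilzadeh [1] studied (1)–(2) with Bregman distances. They assume that the distance-generating function $\psi$ has an $L_\psi$-Lipschitz gradient, obtain the range $\rho L=\mathcal O(L_\psi^{-2})$, and attribute its smallness in part to the use of an arbitrary norm. This assumption is costly in the geometries where Bregman distances are most useful. In $\ell_1^d$, testing the Hessian of a $1$-strongly convex $\psi$ on random sign vectors gives $L_\psi\ge d$. This leads to the following question:

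> *How much non-monotonicity can a first-order method tolerate in an arbitrary norm?*

We show that the answer is $\rho L=1/4$.

### 1.1 Related work

**Euclidean problems.** In the normalization (2), the admissible range of $\rho L$ has grown from $1/8$ [7] to $1/2$ [16], $1-1/e$ [8], and $1$ [2]. The last result computes a resolvent by a contraction, which is unavailable in a general norm. For finite sums, a complexity of $\mathcal O(n+n^{2/3}\epsilon^{-2})$ is obtained in [15, 19].

**Non-Euclidean problems.** The case $\rho=0$ is treated in [6, 7, 18]. Diakonikolas, Daskalakis and Jordan [7] left open the case $\rho>0$ in $\ell_p$ for $p\ne2$. Vyas and Bullins [20] obtain a positive range for unconstrained problems with $p>2$, using higher-order derivatives and a higher-order version of (2). We know of no earlier first-order method with a dimension-free positive range in $\ell_p$ for all $p$. We also know of no lower bound showing that a norm can reduce the range.

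| Ref. | Geometry | Range of $\rho L$ | Complexity |
|---|---|---|---|
| [2] | Euclidean | $<1$ | $\tilde{\mathcal O}(n\epsilon^{-2})$ |
| [19] | Euclidean | small constant | $\mathcal O(n+n^{2/3}\epsilon^{-2})$ |
| [7] | $\ell_p$, unconstrained | $0$ | $\mathcal O(n\epsilon^{-\max\{2,p\}})$ |
| [1] | smooth $\psi$ | $\mathcal O(L_\psi^{-2})$ | see Remark 1 |
| This paper | any norm, $q$-uniformly convex $\psi$ | $<1/4$ | $\mathcal O(n+\sqrt n\,\epsilon^{-q})$ |
| This paper | $\ell_1^d$ | $>1/4$ | at least $d^{\Omega(1)}$ |

*Table 1: Comparison of results under the weak Minty condition.*

### 1.2 Contribution

For $\rho L<1/4$, we solve (1) in every norm, with constraints and a nonsmooth term (Theorem 1). If $\psi$ is $1$-strongly convex and $D_0$ is the Bregman distance between $x^*$ and the starting point, then $\mathcal O(1+L^2D_0/\epsilon^2)$ evaluations of $F$ suffice. Variance reduction lowers the cost of an iteration from order $n$ to order $\sqrt n$ component evaluations (Corollary 1).

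For $\rho L>1/4$, no bound polynomial in $L$, $D_0$ and $1/\epsilon$ can hold in all norms (Theorem 2). This is true for $n=1$, without constraints, and for all randomized algorithms. At a sufficiently small fixed relative accuracy, the query complexity of unconstrained problems in $\ell_1^d$ is

$$\mathcal O(\log d)\ \text{ if }\rho L<\tfrac14,\qquad\text{between }d^{\Omega(1)}\text{ and }d^{\mathcal O(\log d)}\ \text{ if }\tfrac14<\rho L<1 .$$

The main new tools are a circulation inequality for moving averages (Lemma 1) and a hard operator built from interval discrepancies (Lemma 4).

### 1.3 Application

**Simplex constraints.** Distributionally robust optimization and ratio games, the examples in [1], have variables in a simplex. Whenever such a problem satisfies (2) with $\rho L<1/4$, our method can use the entropy on the whole simplex. Its oracle complexity then depends only polylogarithmically on the dimension of the simplex.

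**$\ell_p$ geometry.** For every $1<p<\infty$, we obtain the dimension-free complexity $\mathcal O(n+\sqrt n\,\epsilon^{-\max\{2,p\}})$ for all $\rho L<1/4$. This settles the case left open in [7], including constraints.

### 1.4 Organization of the paper

Section 2 gives the definitions and the circulation inequality. Section 3 presents the method and its one-step analysis, and Section 4 derives its complexity. Section 5 proves the lower bound.

## 2 Preliminaries

We write $t_+=\max\{t,0\}$.

**Definition 1.** Let $\psi$ be a distance-generating function on $X$, as in [13]. That is, $\psi$ is convex and continuous on $X$, and continuously differentiable on the set $X^\circ$ where it has a subgradient. Put $\mathbf D(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$. We call $\psi$ *$q$-uniformly convex*, for $q\ge2$, if $\mathbf D(x,y)\ge\frac1q\|x-y\|^q$.

We use two standard facts about such a function. First, if $\varphi-\psi$ is affine and $x^+$ minimizes $\varphi$ over $X$, then $x^+\in X^\circ$ and

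$$\varphi(x)\ge\varphi(x^+)+\mathbf D(x,x^+)\qquad\text{for all }x\in X.\tag{3}$$

Second, convexity of $s\mapsto s^{q/2}$ gives

$$\tfrac1qt^q\ge\tfrac12\tau^{q-2}(t^2-\tau^2)\qquad\text{for all }t\ge0,\ \tau>0.\tag{4}$$

**Definition 2.** A *sampling constant* is a number $\kappa\ge1$ such that, for all $S\ge1$ and all i.i.d. centered vectors $\xi_i\in\mathcal X^*$,
$$\mathbb E\Big\|\frac1S\sum_{i=1}^S\xi_i\Big\|_*^2\le\kappa^2S^{-2/q}\,\mathbb E\|\xi_1\|_*^2 .$$

Let $D_0=\mathbf D(x^*,x_0)$ and suppose $\|x^*-x_0\|\le R$. The following choices are standard [4, 11, 13].

- In $\ell_p$ with $1<p<\infty$, take $q=\max\{2,p\}$ and let $\psi$ be a multiple of $\|x-x_0\|_p^q$. Then $D_0=\mathcal O_p(R^q)$ and $\kappa=\mathcal O_p(1)$.
- In $\ell_1^d$, one can take $q=2$, $D_0=\mathcal O(R^2\log d)$ and $\kappa=\mathcal O(\sqrt{\log d})$.
- On the unit simplex with the entropy and uniform $x_0$, one has $q=2$ and $D_0=\mathcal O(\log d)$.

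The next lemma bounds the work done by a Lipschitz field along a moving average. Its leading constant, which is $1$, determines the threshold.

**Lemma 1.** Suppose $0\in X$, and let $f:X\to\mathcal X^*$ be $1$-Lipschitz with $f(0)=0$. Let $\lambda\in(0,1)$ and $\beta=1-\lambda$, and let $y_0,\dots,y_J\in X$ satisfy $y_j=\beta y_{j-1}+\lambda z_j$. Define $m_0=\|y_0\|$ and $m_j=\beta m_{j-1}+\lambda\|z_j\|$. Then $\|y_j\|\le m_j$ and

$$\sum_{j=1}^J\langle f(y_j),y_j-z_j\rangle\le\sum_{j=1}^J\big(\|z_j\|+\beta^j\|y_0\|\big)m_j .$$

*Proof.* The bound $\|y_j\|\le m_j$ follows by induction. Write $f_j=f(y_j)$, $\omega_{ij}=\lambda\beta^{j-i}$ and $b_i=\sum_{j=i}^J\omega_{ij}\beta^{j-i}$. Since $y_j=\beta^jy_0+\sum_{i=1}^j\omega_{ij}z_i$, the left side equals $\sum_j\beta^j\langle f_j,y_0\rangle+\sum_i\langle a_i,z_i\rangle$, where

$$a_i=\sum_{j=i}^J\omega_{ij}(f_j-f_i)-\Big(1-\sum_{j=i}^J\omega_{ij}\Big)f_i .$$

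The first of these sums is at most $\sum_j\beta^j\|y_0\|m_j$. For $j\ge i$,
$$\|y_j-y_i\|\le(1-\beta^{j-i})m_i+\sum_{l=i+1}^j\omega_{lj}\|z_l\| .$$
Also $\sum_{j=i}^J\omega_{ij}\le1$ and $\sum_{j=l}^J\omega_{ij}\omega_{lj}=\omega_{il}b_l$. Hence

$$\|a_i\|_*\le(1-b_i)m_i+\sum_{l>i}\omega_{il}b_l\|z_l\| .$$

Multiply by $\|z_i\|$, sum over $i$, and use $\sum_{i<l}\omega_{il}\|z_i\|\le m_l$. This gives

$$\sum_i\langle a_i,z_i\rangle\le\sum_i(1-b_i)m_i\|z_i\|+\sum_lb_lm_l\|z_l\|=\sum_im_i\|z_i\|.\qquad\blacksquare$$

## 3 Algorithmic Framework

Throughout Sections 3 and 4, $\psi$ is $q$-uniformly convex and the following assumptions hold.

**Assumption 1.** There are $\bar L\ge L>0$ such that, for all $x,y\in X$,
$$\|F(x)-F(y)\|_*\le L\|x-y\|,\qquad\frac1n\sum_{i=1}^n\|F_i(x)-F_i(y)\|_*^2\le\bar L^2\|x-y\|^2 .$$

**Assumption 2.** Condition (2) holds with $0\le\rho L\le(1-\vartheta)/4$ for some $\vartheta\in(0,1]$.

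We fix the following constants, which are not optimized:

$$\lambda=\vartheta/120,\qquad J=\lceil\lambda^{-3}\rceil,\qquad c=10^{-5}\vartheta .$$

Given a snapshot $w$, define
$$\hat F_w(y)=F(w)+\frac1S\sum_{i\in\mathcal S}\big(F_i(y)-F_i(w)\big),$$
where $\mathcal S$ consists of $S$ independent uniform indices drawn afresh at each call. This estimator is unbiased, and

$$\mathbb E\|\hat F_w(y)-F(y)\|_*^2\le\nu^2\|y-w\|^2,\qquad\nu=2\kappa\bar LS^{-1/q}.\tag{5}$$

We also allow exact evaluation, for which $\nu=0$.

Each iteration finds a hyperplane that separates $x_k$ from $x^*$ in expectation, in the spirit of [17], and then takes a Bregman step. The hyperplane is found by proximal steps in the norm itself, which is why $\nabla\psi$ need not be Lipschitz. These steps form a damped fixed-point iteration for the resolvent at $x_k$. That iteration need not converge, but Lemma 1 shows that its iterates separate on average.

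Pairing norm steps with Bregman steps appears in [7, 14], and multi-step Euclidean exploration appears in [8]. The retraction toward the snapshot comes from [3, 21].

**Algorithm 1**

**Input:** $x_0=w_0\in X^\circ$, $\alpha>0$, $\gamma\in[0,\frac12]$, and integers $S,K\ge1$. Set $\lambda_0=1$ and $\lambda_j=\lambda$ for $j\ge1$.

**For** $k=0,\dots,K-1$:

1. Set $y_{-1}=x_k$. For $j=0,\dots,J$, compute $g_j=\hat F_{w_k}(y_{j-1})$, $\hat y_j=(1-\lambda_j)y_{j-1}+\lambda_jx_k$, and
$$y_j\in\arg\min_y\Big\{H(y)+\langle g_j,y\rangle+\frac L{\lambda_j}\|y-\hat y_j\|^2\Big\}.$$
Let $s_j\in\partial H(y_j)$ be a subgradient certifying the optimality of $y_j$.
2. Draw $j$ uniformly from $\{1,\dots,J\}$. Set $\bar y_k=y_j$ and $\hat v_k=\hat F_{w_k}(y_j)+s_j$.
3. Set $x_{k+1}=\arg\min_{x\in X}\{\alpha\langle\hat v_k,x\rangle+(1-\gamma)\mathbf D(x,x_k)+\gamma\mathbf D(x,w_k)\}$.
4. With probability $\gamma$, set $w_{k+1}=x_{k+1}$. Otherwise set $w_{k+1}=w_k$.

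**Output:** $\bar y=\bar y_k$ for a uniformly random $k\in\{0,\dots,K-1\}$.

The subproblems require no operator evaluations. With $z_j=(y_j-\hat y_j)/\lambda_j$ and $u_j=g_j+s_j$, the optimality condition in step 1 reads

$$\|u_j\|_*=2L\|z_j\|,\qquad\langle u_j,z_j\rangle=-2L\|z_j\|^2.\tag{6}$$

**Definition 3.** Within one outer iteration, let $v_j=F(y_j)+s_j$ and $e_j=g_j-F(y_{j-1})$. Write $\mathrm{avg}$ for the mean over $j=1,\dots,J$, and $\mathrm{rms}$ for the root mean square of norms over these indices. Put $Z=\mathrm{rms}(z_j)$ and $\mathcal E=\|e_0\|_*+\mathrm{rms}(e_j)$.

Replacing $(F,h,\rho,\nu)$ by $(F/L,h/L,\rho L,\nu/L)$ leaves the points $y_j$ unchanged. It is therefore enough to analyze step 1 with $L=1$.

**Lemma 2.** Let $L=1$. For every realization of the errors,

$$\mathrm{avg}\,\langle v_j,x_k-x^*\rangle\ge\frac\vartheta2Z^2-\frac{3000}\vartheta\mathcal E^2 .$$

Moreover, $\mathrm{rms}(v_j)\le3Z+3\mathcal E$, and both $\mathrm{rms}(y_j-x_k)$ and $\mathrm{rms}(y_{j-1}-x_k)$ are at most $2Z+7\mathcal E$.

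*Proof.* Translate so that $x_k=0$. Then $y_0=z_0$ and $y_j=\beta y_{j-1}+\lambda z_j$. Let $t=\|y_0\|$ and $\Delta=\lambda Z+\mathcal E$, and take $m_j$ from Lemma 1. We have $\mathrm{rms}(\beta^{j-1})\le(J\lambda)^{-1/2}\le\lambda$. Young's convolution inequality thus bounds both $\mathrm{rms}(m_j)$ and $\mathrm{rms}(m_{j-1})$ by $Z+\lambda t$.

We first bound $t$. Monotonicity of $\partial H$ and (6) give

$$2t(t-m_j)\le\langle u_0,y_j-y_0\rangle\le\langle g_0+s_j,y_j-y_0\rangle\le\|g_0+s_j\|_*(t+m_j).$$

So either $t\le3m_j$ or $t\le\|g_0+s_j\|_*$. In both cases,
$$t\le3m_j+2\|z_j\|+m_{j-1}+\|e_0\|_*+\|e_j\|_* .$$
Taking root mean squares yields $t\le6Z+4\lambda t+\mathcal E$, and hence $t\le7(Z+\mathcal E)$. Therefore

$$\lambda t\le7\Delta,\qquad\max\{\mathrm{rms}(m_j),\mathrm{rms}(m_{j-1})\}\le Z+7\Delta.\tag{7}$$

Next, $\|v_j-u_j\|_*\le\lambda(\|z_j\|+m_{j-1})+\|e_j\|_*$, so $\mathrm{rms}(v_j-u_j)\le3\Delta$. By (6),

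$$\mathrm{rms}(v_j)\le2Z+3\Delta,\qquad\mathrm{avg}\,\langle v_j,-z_j\rangle\ge2Z^2-3\Delta Z.\tag{8}$$

The rms bounds in the statement follow from (7) and (8).

We now bound $\mathrm{avg}\,\langle v_j,z_j-y_j\rangle$ from below. Note that $z_j-y_j=\frac\beta\lambda(y_j-y_{j-1})$, and split
$$v_j=(s_j-s_0)+(F(0)+s_0)+(F(y_j)-F(0)).$$

The first part contributes a nonnegative amount, because convexity gives
$$\sum_{j=1}^J\langle s_j-s_0,y_j-y_{j-1}\rangle\ge H(y_J)-H(y_0)-\langle s_0,y_J-y_0\rangle\ge0 .$$

The second part telescopes. We have $\|F(0)+s_0\|_*\le2t+\mathcal E$, and Cauchy–Schwarz gives $\|y_J-y_0\|\le2t+\sqrt{J\lambda}\,Z$. Its contribution is thus at least
$$-(2t+\mathcal E)(2\lambda^2t+\lambda Z)\ge-15\Delta(Z+14\Delta).$$

By Lemma 1, Cauchy–Schwarz and (7), the third part contributes at least $-(Z+7\Delta)^2$.

Adding these three bounds to the second inequality in (8) gives
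$$\mathrm{avg}\,\langle v_j,-y_j\rangle\ge Z^2-32\Delta Z-259\Delta^2 .$$
By (2) and (8), $\mathrm{avg}\,\langle v_j,y_j-x^*\rangle\ge-\frac{1-\vartheta}4(2Z+3\Delta)^2$. Summing the last two inequalities,

$$\mathrm{avg}\,\langle v_j,-x^*\rangle\ge\vartheta Z^2-35\Delta Z-262\Delta^2\ge\frac{3\vartheta}4Z^2-\frac{1500}\vartheta\Delta^2 .$$

The claim follows from $\Delta^2\le2\lambda^2Z^2+2\mathcal E^2$ and $\lambda=\vartheta/120$. $\blacksquare$

**Lemma 3.** Suppose $\nu\le cL$. Let $r_k=\|x_k-w_k\|$, and let $\mathbb E_k$ denote expectation given the history before iteration $k$. Then

$$L\,\mathbb E_k\langle\hat v_k,x_k-x^*\rangle\ge c\,\mathbb E_k\|\hat v_k\|_*^2-c^{-1}\nu^2r_k^2.\tag{9}$$

*Proof.* Take $L=1$, and put $\bar Z=(\mathbb E_kZ^2)^{1/2}$ and $\bar{\mathcal E}=(\mathbb E_k\mathcal E^2)^{1/2}$. By (5) and Lemma 2, $\bar{\mathcal E}\le\nu(2r_k+2\bar Z+7\bar{\mathcal E})$. Hence $\bar{\mathcal E}\le4\nu(r_k+\bar Z)$. In the same way,

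$$(\mathbb E_k\|\hat v_k\|_*^2)^{1/2}\le3\bar Z+3\bar{\mathcal E}+\nu(r_k+2\bar Z+7\bar{\mathcal E})\le4\bar Z+16\nu r_k .$$

Given step 1, the vector $\hat v_k$ has mean $\mathrm{avg}\,v_j$. Lemma 2 and $\nu\le c$ now give

$$\mathbb E_k\langle\hat v_k,x_k-x^*\rangle\ge\frac\vartheta2\bar Z^2-\frac{96000}\vartheta\nu^2(r_k^2+\bar Z^2)\ge\frac\vartheta4\bar Z^2-\frac{96000}\vartheta\nu^2r_k^2 .$$

Substituting $\bar Z^2\ge\frac1{32}\mathbb E_k\|\hat v_k\|_*^2-16\nu^2r_k^2$ proves (9). $\blacksquare$

## 4 Convergence Analysis

We now turn the separation inequality (9) into a bound on the residual.

**Theorem 1.** Let Assumptions 1 and 2 hold, and suppose $\nu\le cL$. Given $\epsilon>0$, set

$$\tau=\frac{c\epsilon}{4L},\qquad\alpha=\frac{c\tau^{q-2}}{2L},\qquad\gamma=\Big(\frac\nu L\Big)^q .$$

If $K\ge\max\{1,D_0/\tau^q\}$, then the output of Algorithm 1 satisfies $\mathbb E[\mathrm{res}(\bar y)^2]\le\epsilon^2$.

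*Proof.* Let $\mu=\tau^{q-2}$ and $\Phi_k=(1-\gamma)\mathbf D(x^*,x_k)+\mathbf D(x^*,w_k)$. Averaged over step 4, $\Phi_{k+1}$ equals $\mathbf D(x^*,x_{k+1})+(1-\gamma)\mathbf D(x^*,w_k)$. Applying (3) to step 3 therefore gives

$$\begin{aligned}\alpha\,\mathbb E\langle\hat v_k,x_k-x^*\rangle\le\mathbb E\big[&\Phi_k-\Phi_{k+1}+\alpha\|\hat v_k\|_*\|x_{k+1}-x_k\|\\&-(1-\gamma)\mathbf D(x_{k+1},x_k)-\gamma\mathbf D(x_{k+1},w_k)\big].\end{aligned}$$

Since $\gamma\le\frac12$ and $r_{k+1}\le\|x_{k+1}-w_k\|$, inequality (4) implies

$$(1-\gamma)\mathbf D(x_{k+1},x_k)\ge\frac\mu4\big(\|x_{k+1}-x_k\|^2-\tau^2\big),\qquad\gamma\mathbf D(x_{k+1},w_k)\ge\frac\mu2\Big(\frac{\nu^2}{L^2}r_{k+1}^2-\tau^2\Big).$$

Combining these with (9) and $\alpha\|\hat v_k\|_*t-\mu t^2/4\le\alpha^2\|\hat v_k\|_*^2/\mu$, we obtain

$$\frac{c^2\mu}{4L^2}\mathbb E\|\hat v_k\|_*^2\le\mathbb E[\Phi_k-\Phi_{k+1}]+\frac{\mu\nu^2}{2L^2}\mathbb E[r_k^2-r_{k+1}^2]+\tau^q .$$

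The coefficient on the left equals $4\tau^q/\epsilon^2$. Summing over $k$, with $r_0=0$ and $\Phi_0\le2D_0$, gives
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\hat v_k\|_*^2\le\frac34\epsilon^2 .$$
Given step 1 and the index drawn in step 2, the mean of $\hat v_k$ lies in $F(\bar y_k)+\partial H(\bar y_k)$. Jensen's inequality completes the proof. $\blacksquare$

**Corollary 1.** Under Assumptions 1 and 2, a point with $\mathbb E[\mathrm{res}(\bar y)^2]\le\epsilon^2$ can be computed with

$$\mathcal O\Big(n+\min\big\{n,\ \sqrt n\,(\kappa\bar L/L)^{q/2}\big\}\,\frac{L^qD_0}{\epsilon^q}\Big)$$

expected component evaluations. The implied constant depends only on $q$ and $\vartheta$, and is polynomial in $1/\vartheta$.

*Proof.* Let $\Lambda=(2\kappa\bar L/L)^q$. If $\Lambda\le n$, take $S=\lceil c^{-q}\sqrt{n\Lambda}\rceil$. Then $\gamma=\Lambda/S\le c^q$, so Theorem 1 applies. One iteration costs $2S(J+2)+n\gamma=\mathcal O(\sqrt{n\Lambda})$ evaluations in expectation. If $\Lambda>n$, use exact evaluations with $\gamma=0$, at cost $n(J+2)$ per iteration. $\blacksquare$

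**Remark 1.** Corollary 2 of [1] states the smaller bound $\mathcal O(n+\epsilon^{-2})$, but the method of [1] does not attain it. On $\mathbb R$, take $\psi(x)=x^2/2$, $x_0=0$, and $F_i(x)=\max\{-2\epsilon,x-1\}$ for all $i$. Until the iterates pass $1-2\epsilon$, that method reads
$$x_{k+1}=(1-\gamma)x_k+\gamma\tilde x_k+2\sigma\epsilon .$$
Here $\tilde x_k$ averages the previous epoch, and the prescribed step-size satisfies $\sigma\le\gamma$. Each epoch of $n$ iterations raises the largest iterate by at most $2\epsilon$, so $\Omega(n/\epsilon)$ iterations are needed. This exceeds the stated bound when $n\approx\epsilon^{-2}$. The cause is that Lemma 2 of [1] counts $\mathbf D(x,x_0)$ once, although it enters every iteration of the first epoch.

## 5 Lower Bound

We now take $n=1$. An algorithm may be randomized and may query $F$ at arbitrary points. Its output counts as one more query.

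**Theorem 2.** For each $\vartheta\in(0,1]$ there are $R,c_\vartheta>0$ such that, for all sufficiently large $d$, some distribution over operators $F:\ell_1^d\to\ell_\infty^d$ has the following properties.

(a) Every $F$ is $1$-Lipschitz and has a zero $x^*$ with $\|x^*\|_1\le R$. This zero satisfies (2) with $H=0$ and $\rho=(1+\vartheta)/4$.

(b) For every algorithm, with probability at least $3/4$, each of its first $\lfloor d^{c_\vartheta}\rfloor$ query points satisfies $\|F(x)\|_\infty>1/2$.

### 5.1 The hard operator

We begin with the motivating example. For a finitely supported sequence $y\ge0$ with sum $\sigma$, consider the field with entries $1+\sigma-2\sum_{i\ge j}y_i$. It is $1$-Lipschitz from $\ell_1$ to $\ell_\infty$ and has norm $1+\sigma$. Its inner product with $y$ is at most $\sigma\le(1+\sigma)^2/4$. This is the triangular pattern of James's characterization of reflexivity [10].

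In finite dimension, this field reveals the order of its coordinates, so an algorithm can jump to the last one. We replace its tail sums by interval discrepancies, which reveal the order one level at a time. The general strategy of a hidden path, protected by randomization and flat regions, follows [5, 9].

Fix $\delta\in(0,\vartheta/30]$ with $1/\delta$ an integer, and put $M=5/\delta$. Let $N\ge2$ be an integer.

**Definition 4.** A *profile* is a vector $P\in(\delta\mathbb Z_+)^N$ with $\sum_sP_s\le5$, and we set $P_{N+1}=0$. Its *level* $\pi(P)$ is the index of its last nonzero entry, with $\pi(0)=0$. The *parent* of $P\ne0$ is obtained by setting that entry to zero. The profiles form a tree with $Q\le(N+1)^M$ nodes.

Give each coordinate $j\in\{1,\dots,d'\}$ a profile $P^j$, using every profile at least once. For $y\in\mathbb R^{d'}$, define

$$\sigma=\sum_jy_j,\qquad\theta=\frac{\delta\|y\|_2}{8Q},\qquad Y_s=\sum_{j:\,\pi(P^j)\ge s}(y_j)_+ .$$

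Place mass $(y_j)_+$ at node $P^j$. Starting from the leaves, each non-root node passes up to $\theta$ units to its parent and keeps the rest. The root keeps all it receives. Thus the mass $A_P$ arriving at $P$, and the mass $T_s$ kept at levels $s$ and above, are

$$A_P=\sum_{j:\,P^j=P}(y_j)_++\sum_{P'\text{ child of }P}\min\{A_{P'},\theta\},\qquad T_s=\sum_{\pi(P)\ge s}(A_P-\theta)_+$$

for $1\le s\le N+1$. Each node passes on at most $\theta$, so

$$T_s\ge(Y_s-Q\theta)_+.\tag{10}$$

Set $T_0=\infty$ and $\tau_s=\min\{\sigma_+,T_s\}$. The *discrepancy* of a profile is

$$\Gamma_P=\max_{0\le a\le b\le N+1}\Big\{\tau_a-\tau_b-\sum_{s=a+1}^bP_s\Big\}.\tag{11}$$

It satisfies

$$\tau_{\pi(P)}\le\Gamma_P\le\sigma_+,\tag{12}$$

where the lower bound comes from $(a,b)=(\pi(P),N+1)$.

Let $\phi$ be clipping to $[-4,4]$, and let $\Pi$ be the Euclidean projection onto the Euclidean unit ball. Define

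$$B_j(y)=\phi\big(1+|\sigma|-2\Gamma_{P^j}\big)-\delta\,\Pi(y)_j,\qquad m=\min\{1+\sigma_+,4\}.$$

For $1\le k\le N$, define $B^k$ in the same way with two changes. In placing the mass, set all entries of $P^j$ after the first $k-1$ to zero. In (11), allow only $b\le k$. The map $B^k$ depends only on the first $k$ entries of the assigned profiles.

**Lemma 4.** The following statements hold.

(a) $B$ is $(1+2\delta)$-Lipschitz from $\ell_1$ to $\ell_\infty$, $\|B\|_\infty\le5$, and $T_N$ is $2$-Lipschitz on $\ell_1$.

(b) $\langle B(y),y\rangle\le(m^2+\delta)/4\le5$.

(c) If $T_N\le\delta$, then $\|B(y)\|_\infty\ge m-5\delta$. If also $y\ge0$, this bound persists after adding to $B(y)$ any nonnegative vector that vanishes on the support of $y$.

(d) If $Y_k\le\theta$ for some $1\le k\le N$, then $T_N=0$ and $B(y)=B^k(y)$.

*Proof.* (a) First hold $\theta$ fixed. The kept masses are nondecreasing functions of the placed masses, and the total is conserved. Raising one $y_j$ by $t$ therefore raises any sum of kept masses by an amount in $[0,t]$. For $a<b$,
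$$\tau_a-\tau_b=\big(\min\{\sigma-T_b,\ T_a-T_b\}\big)_+ .$$
So $\tau_a-\tau_b$, and hence $\Gamma_P$, also rises by an amount in $[0,t]$. By (12),
$$1+|\sigma|-2\Gamma_P=\max\{1-\sigma,\ 1+\sigma-2\Gamma_P\},$$
and this changes by at most $t$.

Now vary $\theta$. Changing it by $t$ at a single node transfers at most $t$ units between that node and its ancestors. Changing it at all nodes thus alters each sum of kept masses, and each $\Gamma_P$, by at most $Qt$. The function $Q\theta$ is $\delta/8$-Lipschitz, and $\Pi$ is $1$-Lipschitz from $\ell_1$ to $\ell_\infty$. Hence $B$ has Lipschitz constant at most $1+\delta/4+\delta$, and $T_N$ at most $1+\delta/8$. The bound on $\|B\|_\infty$ is immediate.

(b) Let $B^\circ=B+\delta\Pi$. If $\sigma\le0$, then $\langle B^\circ(y),y\rangle=\sigma\phi(1-\sigma)\le0$. If $\sigma>0$, define

$$f(t)=\phi\big(1+\sigma-2\min\{\sigma,(t-Q\theta)_+\}\big)-\phi(1-\sigma).$$

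This function is nonincreasing and takes values in $[0,8]$. By (10) and (12), the difference $B^\circ_j-\phi(1-\sigma)$ lies in $[0,f(Y_s)]$ when $P^j$ has level $s\ge1$. It is zero at level $0$. Therefore

$$\begin{aligned}\langle B^\circ(y),y\rangle&\le\sigma\phi(1-\sigma)+\sum_{s=1}^Nf(Y_s)(Y_s-Y_{s+1})\\&\le\sigma\phi(1-\sigma)+\int_0^\infty f(t)\,dt\\&\le8Q\theta+\frac12\int_{1-\sigma}^{1+\sigma}\phi(t)\,dt .\end{aligned}$$

Since $\phi$ is odd, the last term equals $\frac12\int_{|1-\sigma|}^{1+\sigma}\phi$. This is at most $\min\{\sigma,4\}\le m^2/4$. Finally, $8Q\theta=\delta\|y\|_2$ and $\langle\Pi(y),y\rangle\ge\|y\|_2-\frac14$, which proves (b) for either sign of $\sigma$.

(c) If $\sigma\le0$, then $m=1$ and every $B_j\ge1-\delta$.

If $0<\sigma<5$, choose the profile with
$$P_1+\dots+P_s=\delta\lfloor(\sigma-\tau_s)/\delta\rfloor\qquad(1\le s\le N).$$
The terms of (11) with $b\le N$ are at most $\delta$. Taking $b=N+1$ adds at most $\tau_N\le\delta$. So $\Gamma_P\le2\delta$, and a coordinate with this profile has $B_j\ge m-5\delta$.

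If $\sigma\ge5$, a coordinate with profile $0$ has $B_j\le-4+\delta$. If moreover $y\ge0$, choose $j$ of least level in the support of $y$. By (10) and (12), $\Gamma_{P^j}\ge(1-\delta/8)\sigma$, so $B_j\le-4+3\delta$.

For $y\ge0$, the bound is thus always witnessed by a positive entry of $B(y)$ or by an entry in the support of $y$. This gives the last assertion of (c).

(d) If $Y_k\le\theta$, every node of level at least $k$ passes on all its mass. That mass reaches the ancestor obtained by keeping only the first $k-1$ entries. Hence the $T_s$ agree with those used for $B^k$, and they vanish for $s\ge k$. Taking $b>k$ then cannot increase (11). $\blacksquare$

### 5.2 Query complexity

*Proof of Theorem 2.* We attach a hidden solution to $B$, and then randomize the profiles.

Let $R=360/\delta$ and write $x=(y,u)\in\mathbb R^{d'}\times\mathbb R^{8N}$. Let $u^*$ be $R$ times a uniformly random standard basis vector, and put $x^*=(0,u^*)$. With $[t]=\min\{1,t_+\}$ and $r=\|u-u^*\|_2/R$, define

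$$W=[6r-1],\qquad\chi=\max\{[3-6r],\ [T_N/\delta]\},$$

$$G(x)=\Big(W\,B(y),\ -\frac\delta2\,\chi\,\Pi\Big(\frac{u-u^*}R\Big)\Big),\qquad F=-\frac G{1+2\delta}.$$

Then $F(x^*)=0$. By Lemma 4(a), the first block of $G$ is $(1+2\delta)$-Lipschitz in $y$ and $30/R$-Lipschitz in $u$. The second block is $1$-Lipschitz in each of $y$ and $u$. Hence $F$ is $1$-Lipschitz from $\ell_1$ to $\ell_\infty$.

To verify (2), note that

$$\langle G(x),x-x^*\rangle=W\langle B(y),y\rangle-180\,\chi\min\{r,r^2\}.\tag{13}$$

If $\chi=1$, this is nonpositive, since $\langle B(y),y\rangle\le5$ and $W=0$ for $r\le1/6$. If $\chi<1$, then $W=1$ and $T_N<\delta$. Lemma 4(b) and (c) then give

$$\langle G(x),x-x^*\rangle\le\rho_0(m-5\delta)^2\le\rho_0\|G(x)\|_\infty^2,\qquad\rho_0=\frac{1+\delta}{4(1-5\delta)^2}.\tag{14}$$

Thus $F$ satisfies (2) with parameter $(1+2\delta)\rho_0\le(1+\vartheta)/4$. This proves (a).

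For (b), put $U=(64NQ^3/\delta)^2$ and $d_i=U^{3^{M-i}}$ for $0\le i\le M$. Use each profile with $\sum_sP_s=i\delta$ exactly $d_i$ times. Assign these copies to the coordinates by a uniformly random permutation, independent of $u^*$. The total dimension is at most $Qd_0+8N\le N^C$, where $C$ depends only on $\delta$.

Condition on the algorithm's random bits. Consider a simulated run in which the $k$-th query $(y,u)$ is answered with $-(B^k(y),0)/(1+2\delta)$. In this run, the $k$-th query is a function of the first $k-1$ entries of the assigned profiles. Call it *good* if $Y_k\le\theta$ and $r\ge1/2$.

Condition on those entries, and group the coordinates by their truncated profiles. Consider a group $\mathcal C$ whose truncated profile has sum $i\delta$. It has at least $d_i$ members. If $i=M$, none has level $k$ or more. Otherwise at most $Qd_{i+1}$ do, and they form a uniformly random subset of $\mathcal C$ of fixed size. Their expected contribution to $Y_k$ is at most

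$$\frac{Qd_{i+1}}{|\mathcal C|}\sum_{j\in\mathcal C}|y_j|\le\frac{Qd_{i+1}}{\sqrt{d_i}}\|y\|_2\le\frac Q{\sqrt U}\|y\|_2,$$

because $d_i=d_{i+1}^3$. There are at most $Q$ groups, so Markov's inequality gives

$$\mathbb P(Y_k>\theta)\le\frac{8Q^3}{\delta\sqrt U}=\frac1{8N}.$$

The balls $\{r<1/2\}$ around the $8N$ possible values of $u^*$ are disjoint. Hence $\mathbb P(r<1/2)\le1/(8N)$ as well. With probability at least $3/4$, the first $N$ simulated queries are therefore all good.

At a good query, Lemma 4(d) gives $W=1$, $\chi=0$ and $B(y)=B^k(y)$. By induction, the real and simulated runs coincide on this event. Lemma 4(c) then shows that each of these queries satisfies
$$\|F(x)\|_\infty\ge\frac{1-5\delta}{1+2\delta}>\frac12 .$$
Finally, for $d\ge2^C$, take $N=\lfloor d^{1/C}\rfloor$ and pad with coordinates that $F$ ignores and on which it vanishes. $\blacksquare$

The same instances are hard in the entropy setup.

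**Corollary 2.** Theorem 2 also holds for $h=0$ and $X=\{x\ge0:\|x\|_1\le2R\}$, with $\mathrm{res}(x)>1/6$ in part (b).

*Proof.* Every element of $-(1+2\delta)(F+\partial H)(x)$ has the form $w=G(x)+\zeta-t\mathbf 1$. Here $\zeta\ge0$ vanishes on the support of $x$, and $t\ge0$ is zero unless $\|x\|_1=2R$. Since $x^*\ge0$ and $\|x^*\|_1=R$,

$$\langle w,x-x^*\rangle\le\langle G(x),x-x^*\rangle-Rt.\tag{15}$$

This is nonpositive if $\chi=1$. Otherwise Lemma 4(c) gives $\|w\|_\infty\ge m-5\delta-t$. Using (14) and $R\ge8\rho_0$, we obtain
$$\langle w,x-x^*\rangle\le\rho_0(m-5\delta-t)_+^2\le\rho_0\|w\|_\infty^2 .$$
So (2) holds with the same parameter.

At a good query in $X$, (13) and (15) give $-3R\|w\|_\infty\le5-Rt$. We also have $\|w\|_\infty\ge5/6-t$. Hence $4\|w\|_\infty\ge5/6-5/R$, which implies $\mathrm{res}(x)>1/6$. $\blacksquare$

In the range $1/4<\rho L<1$, the lower bound cannot be improved beyond quasi-polynomial growth in $d$. The proof uses the sampling idea of [12].

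**Proposition 1.** Let $\mathcal X=\ell_1^d$, $H=0$, $\|x^*-x_0\|_1\le R$, and let $\rho L<1$ be fixed. Then $d^{\mathcal O(\log d)}(1+L^2R^2/\epsilon^2)$ queries suffice to find an $\epsilon$-solution.

*Proof.* Normalize $L=1$ and $x_k=0$, and assume $F(0)\ne0$. Put $\eta=(1+\rho)/2$ and $t=\|F(0)\|_\infty/(1-\eta)$.

For $\|y\|_1\le t$, let $\hat y$ be the mean of $l$ independent vectors. Each equals $t\,\mathrm{sign}(y_j)$ times the $j$-th basis vector with probability $|y_j|/t$, and is zero with the remaining probability. The map $\bar F(y)=\mathbb EF(\hat y)$ is continuous and satisfies $\|\bar F(y)-F(0)\|_\infty\le\|y\|_1$.

The correspondence $y\mapsto\arg\min_z\{\langle\bar F(y),z\rangle+\|z\|_1^2/(2\eta)\}$ therefore maps the ball of radius $t$ into itself. By Kakutani's theorem it has a fixed point $y$. With $a=\|\bar F(y)\|_\infty$, this point satisfies
$$\|y\|_1=\eta a,\qquad-\langle\bar F(y),y\rangle=\eta a^2,\qquad(1-\eta)t/2\le a\le t .$$

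Changing one sample moves $\hat y$ by at most $2t/l$. By the bounded differences inequality and a union bound, some realization satisfies
$$\|F(\hat y)-\bar F(y)\|_\infty\le\xi t,\qquad|\langle\bar F(y),\hat y-y\rangle|\le\xi t^2,$$
where $\xi=\mathcal O(\sqrt{\log(2d)/l})$. For a suitable $l=\mathcal O_\rho(\log d)$, it follows that
$$-\langle F(\hat y),\hat y\rangle\ge\eta a^2-2\xi t^2\ge\Big(\rho+\frac{1-\rho}4\Big)\|F(\hat y)\|_\infty^2 .$$

A point satisfying the inequality between the outer terms can be found by querying all of the at most $(2d+1)^l$ candidates. By (2), the vector $\hat v_k=F(\hat y)$ then satisfies (9) with $\nu=0$ and $c=(1-\rho)/4$. The proof of Theorem 1 now applies with $\bar y_k=\hat y$, and we return the best of these points. $\blacksquare$

## 6 Conclusions

We have determined the range of weak Minty parameters for which complexity polynomial in the Bregman distance is possible in every norm. Below $\rho L=1/4$, a variance-reduced method needs only uniform convexity of the distance-generating function. Above $1/4$, every algorithm needs exponentially many queries in the Bregman radius of $\ell_1^d$, although Euclidean problems remain solvable at a dimension-free rate up to $\rho L=1$.

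Our results do not decide the critical case $\rho L=1/4$, and the exponent $c_\vartheta$ is not optimized. The exact thresholds for a fixed $\ell_p$ with $p\notin\{1,2\}$, and for operators arising from saddle point problems, remain open.
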